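\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\e}{\mathbf{e}}
\allowdisplaybreaks

\begin{document}
\title[Solvability of an $\alpha$-maxmin Stackelberg game]{Solvability thresholds for an $\alpha$-maxmin mean-variance Stackelberg reinsurance-investment game under Heston's volatility}
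\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the $\alpha$-maxmin mean-variance Stackelberg game of Guan, Liang and Song, whose existence argument covers only short horizons. We first show that their criterion can equal $-\infty$ when the worst-case model is precommitted, and we therefore choose the extreme models time-consistently. We consider deterministic insurance controls, bounded investments and distortion coefficients adapted to the financial market, and claims satisfying an explicit Gaussian tail condition. In this class, an equilibrium exists if and only if the horizon is shorter than the lifetimes of two corrected Riccati systems, and the investment strategies are then unique. For zero stock-volatility correlation, the lifetimes are found in closed form. For arbitrary correlation, we locate the mean-reversion rate needed for an infinite lifetime, up to an additive term and factors depending only on the ratio of the two financial ambiguity levels. When this ratio is fixed, negative correlation and sufficiently fast mean reversion give an infinite lifetime for all preferences, whereas no rate does so under nonnegative correlation. We also prove that a globally optimal premium exists, is monotone in the reinsurer's risk and claim-ambiguity parameters, and is unique for all but countably many values of its risk aversion.
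\end{abstract}
\maketitle

\section{Introduction}
The price and the amount of reinsurance are chosen by different parties. \citet{CS18} describe this conflict as a continuous-time Stackelberg game led by the reinsurer. \citet{CS19} treat mean-variance preferences, which are time-inconsistent and call for equilibrium strategies in the sense of \citet{BKM17}. \citet{LY22} allow general per-loss contracts and obtain excess-of-loss reinsurance under the expected value principle.

Both parties may also doubt their model. The $\alpha$-maxmin preferences of \citet{GMM04} weigh the worst case against the best case, and \citet{LLX16} combine them with the mean-variance criterion. For expected utility, \citet{LLX19} describe $\alpha$-maxmin equilibria by a two-dimensional backward equation. In the pure maxmin case, \citet{Pun18} and \citet{HPW} stress that the adverse model must itself be chosen time-consistently. Stochastic volatility then leads to coupled Riccati equations, for which \citet{YHPW20} and \citet{GLX24} give sufficient solvability conditions.

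The closest work is \citet{GLS}, called GLS below; all references are to its arXiv version. GLS study the game between an ambiguity averse insurer (AAI) and an ambiguity averse reinsurer (AAR) under the $\alpha$-maxmin mean-variance criterion and Heston's volatility. Their Theorems 5.1 and 5.2 give an excess-of-loss response, a first-order equation for the premium, and a Riccati system for each investment strategy. Three questions remain. First, the systems are solved only below a bound on the horizon which is finite for every choice of parameters. Second, no necessary condition is given, so neither uniqueness nor nonexistence can be decided. Third, a root of the first-order equation need not be the reinsurer's best premium.

The formulation also needs two corrections. If the worst-case model is chosen once for the whole remaining period, the worst-case value of the GLS strategy is $-\infty$ at times near maturity, unless the correlation is perfect (Proposition \ref{degenerate}). We therefore perturb the models locally, as an extended HJB equation implicitly does. Moreover, the two extreme models must respond to separate continuation values, because they give the volatility different drifts. This changes the Riccati system (Remark \ref{compare}).

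Our results concern deterministic insurance controls and bounded investments and distortion coefficients, which may depend on the whole financial history. Claims satisfy the tail condition in Assumption \ref{tail}. The contributions are as follows. (1) We prove a verification theorem whose conditions are necessary and sufficient. The game has an equilibrium exactly when the horizon is below the lifetime $T^*$ of each agent's Riccati system, and the investment strategies are then unique. (2) For zero correlation, we compute $T^*$ for all preferences. It can be finite, and only the pessimistic evaluation explodes. (3) For every correlation $\rho_0$, we find an explicit index $\Theta$ such that $T^*=\infty$ if $\kappa/(\sigma\xi)\ge C_2\Theta$, and $T^*<\infty$ if $1+\kappa/(\sigma\xi)\le C_1\Theta$. Here $\kappa$, $\sigma$ and $\xi$ are the mean-reversion rate, the volatility of volatility and the risk premium coefficient. The constants depend only on the ratio of the two financial ambiguity levels. We also obtain an explicit condition under which the system printed in GLS is solvable for every horizon. (4) We prove the existence of a globally optimal premium, and its uniqueness outside a countable set of values of the AAR's risk aversion. Its monotonicity in the AAR's parameters, observed numerically in GLS, is proved for every claim measure satisfying the tail condition. The excess-of-loss formula itself is due to GLS.

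Sections 2 and 3 describe the model and the game. Section 4 contains the verification theorem, and Section 5 the main results. Section 6 examines the baseline parameters of GLS, and Section 7 concludes. The proofs are in the appendices.

\section{Financial Model}
\subsection{Insurance and financial markets}
Fix $T>0$. Under $\PP$, let $\W=(W,W_1)$ be a planar Brownian motion and let $N$ be an independent Poisson random measure with intensity $\dif t\,\nu(\dif z)$, where $\nu\neq0$ is a measure on $(0,\infty)$. They generate the augmented filtration $\{\mathcal F_t\}$. The augmented filtration of $\W$ is $\mathbb F^W$. Cash earns the rate $r\ge0$. The stock has return $(r+\xi Y)\dif t+\sqrt Y\dif W$, where
\[
\dif Y=\kappa(\delta-Y)\dif t+\sigma\sqrt Y\,\e\cdot\dif\W,\qquad \e=(\rho_0,\rho),\quad \rho=\sqrt{1-\rho_0^2}.
\]
The constants $\xi,\kappa,\delta,\sigma,Y(0)$ are positive, $|\rho_0|\le1$, and $2\kappa\delta\ge\sigma^2$, so that $Y>0$. Put $\e_1=(1,0)$ and $c_t=e^{r(T-t)}$.

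The insurer charges the loading $\theta>0$ and retains $a(t,z)\in[0,z]$ of a claim $z$. The reinsurer charges the loading $\eta(t)\ge\theta$. The amounts held in the stock are $\pi_I$ and $\pi_R$. The strategies $u_I=(a,\pi_I)$ and $u_R=(\eta,\pi_R)$ are \emph{admissible} if $a$ and $\eta$ are deterministic and Borel, $\eta$ is bounded, and $\pi_I,\pi_R$ are bounded and $\mathbb F^W$-progressive. Unlike GLS, we allow $\eta=\theta$, since this constraint may bind.

For either agent, put $p(t)=c_t\pi(t)$. The terminal wealth is
\begin{equation}\label{wealth}
X(T)=c_tX(t)+\int_t^T\varpi(v)\dif v-\int_t^T\!\!\int\ell(v,z)N(\dif v,\dif z)+G_{t,T},
\end{equation}
where $G_{t,t'}=\int_t^{t'}p\,(\xi Y\dif v+\sqrt Y\dif W)$ and
\begin{align*}
\ell&=c_ta,&\varpi&=\int[(\theta-\eta)c_tz+(1+\eta)\ell]\,\nu(\dif z)&&\text{for the AAI},\\
\ell&=c_t(z-a),&\varpi&=(1+\eta)\int\ell\,\nu(\dif z)&&\text{for the AAR}.
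\end{align*}

\subsection{Ambiguity attitudes}
Let $\iota(q)=q\ln q-q+1$. A \emph{distortion} is a pair $\phi=(\psi,q)$, where $\psi$ is a bounded $\mathbb F^W$-progressive process in $\mathbb R^2$ and $q(t,z)>0$ is a Borel function with
\[
\int_0^T\!\!\int[\iota(q)+q(z+z^2)]\,\nu(\dif z)\dif t<\infty.
\]
It defines a measure $\QQ^\phi\sim\PP$ under which $\W^\phi=\W+\int\sqrt Y\psi\,\dif t$ is a Brownian motion and $N$ is a Poisson random measure with intensity $q\,\dif t\,\nu(\dif z)$, independent of $\W$; see Appendix \ref{appB}. In the notation of GLS, $(\phi_0,\phi_Y)=\sqrt Y\psi$ and $\phi_Z=1-q$. Drift distortions of this form are used by \citet{GLX24}. We impose no common bound on them, and no Novikov condition over $[0,T]$.

The AAI has risk aversion $\gamma>0$ and ambiguity attitude $\alpha\in[\frac12,1]$. Its ambiguity levels for claims, equity and volatility are $\beta,\beta_0,\beta_Y>0$. The AAR has parameters $\gamma_R,\alpha_R,\beta_r,\beta_{r0},\beta_{rY}$ in the same ranges. Formulas common to both agents are written with the AAI's parameters, and the AAR's versions carry a subscript $R$. The following condition is assumed throughout.

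\begin{assumption}\label{tail}
For some $k_\nu>\frac12e^{2rT}\max(\beta\gamma,\beta_r\gamma_R)$,
\[
\int_0^1z\,\nu(\dif z)+\int_1^\infty e^{k_\nu z^2}\nu(\dif z)<\infty.
\]
\end{assumption}
This is Assumption 4.1(1) of GLS with the exponent specified. Remark \ref{rayleigh} shows that an arbitrary positive exponent is not enough. For compound Poisson claims that are bounded, or Weibull with shape above $2$, the assumption holds for all horizons and preferences.

\section{$\alpha$-Robust Stackelberg Game}
We label the pessimistic evaluation by $s=+$ and the optimistic one by $s=-$, and identify $s$ with $\pm1$. Their weights are $w_+=\alpha$ and $w_-=\hat\alpha=1-\alpha$. \emph{When $\alpha=1$, the index $s=-$ is omitted everywhere.} With $B=\mathrm{diag}(\beta_0,\beta_Y)$, define
\begin{equation}\label{J}
J^s_t(u,\phi)=\E^\phi_t[X(T)]-\frac\gamma2\Var^\phi_t[X(T)]
+s\,\E^\phi_t\int_t^T\Big[\frac1\beta\int\iota(q)\,\dif\nu+\frac Y2\,\psi\cdot B^{-1}\psi\Big]\dif v.
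\end{equation}
The criterion of GLS is $\alpha\inf_\phi J^+_t+\hat\alpha\sup_\phi J^-_t$. The AAR announces $\eta$, the AAI responds, and the AAR takes this response into account. The infimum, however, cannot be read as a single choice for the whole period.

\begin{proposition}\label{degenerate}
Let $|\rho_0|<1$, $t<T$ and $Y(t)=y$. Suppose that $p$ is deterministic and lies between two positive constants on $[t,T]$. Then $\inf_\phi J^+_t(u,\phi)=-\infty$. This holds already over distortions for which $q=1$ and $\sqrt Y\psi$ is a bounded function of time and $Y$.
\end{proposition}
\begin{proof}See Appendix \ref{appA}.\end{proof}

These distortions are admissible in GLS. Their strategy has a continuous deterministic $p$ with $p(T)>0$, so the proposition applies to it for $t$ near $T$.

\section{Equilibrium Strategy and Verification Theorem}
Following the idea of \citet{Pun18} and \citet{HPW}, we perturb the extreme models together with the strategy. Fix $(u,\phi^+,\phi^-)$. For an admissible $u'$ and a distortion $\phi'$, let $(u^\epsilon,\phi^{s,\epsilon})$ equal $(u',\phi')$ on $[t,t+\epsilon)$ and $(u,\phi^s)$ elsewhere. Set
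\[
\Delta^s_t(u',\phi')=\lim_{\epsilon\downarrow0}\frac{J^s_t(u^\epsilon,\phi^{s,\epsilon})-J^s_t(u,\phi^s)}{\epsilon}.
\]
Lemma \ref{variation} shows that the limit exists in probability for almost every $t$.

\begin{definition}\label{def}
The triple $(u,\phi^+,\phi^-)$ is an \emph{equilibrium} of the agent if the following inequalities hold $\dif t\otimes\PP$-a.e.:
\begin{enumerate}
\item[(E1)] $s\,\Delta^s(u,\phi')\ge0$ for every $s$ and $\phi'$;
\item[(E2)] $\alpha\operatorname*{ess\,inf}_{\phi'}\Delta^+(u',\phi')+\hat\alpha\operatorname*{ess\,sup}_{\phi'}\Delta^-(u',\phi')\le0$ for every $u'$.
\end{enumerate}
For the AAI, $\eta$ is given. For the AAR, the retention attached to each $\eta$ is the AAI's equilibrium retention for that $\eta$. A \emph{Stackelberg equilibrium} consists of an equilibrium of the AAR and an equilibrium of the AAI for the resulting premium.
\end{definition}

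Let $m(x)=x+\frac\gamma2x^2$. Since $N$ and $\W$ are independent under $\QQ^{\phi^s}$,
\begin{equation}\label{split}
J^s_t(u,\phi^s)=c_tX(t)+\int_t^Tj^s(u,q^s)\dif v+V^s_t,
\end{equation}
where
\begin{gather*}
j^s(u,q)=\varpi+\int\Big[\frac s\beta\iota(q)-q\,m(\ell)\Big]\dif\nu,\qquad g^s_t=\E^{\phi^s}_t[G_{t,T}],\\
V^s_t=g^s_t-\frac\gamma2\Var^{\phi^s}_t[G_{t,T}]+\frac s2\,\E^{\phi^s}_t\int_t^TY\psi^s\cdot B^{-1}\psi^s\dif v.
\end{gather*}

\begin{lemma}\label{variation}
There are $\mathbb F^W$-progressive processes $\chi^s,\zeta^s$ such that
\begin{equation}\label{bsde}
\begin{split}
\dif g^s&=-Y[\xi p-\psi^s\cdot(p\e_1+\chi^s)]\dif t+\sqrt Y\chi^s\cdot\dif\W,\\
\dif V^s&=-Y\mathcal H^s(p,\psi^s)\dif t+\sqrt Y\zeta^s\cdot\dif\W,\qquad g^s_T=V^s_T=0,
\end{split}
\end{equation}
where
\[
\mathcal H^s(p',\psi')=\xi p'-\psi'\cdot(p'\e_1+\zeta^s)-\frac\gamma2|p'\e_1+\chi^s|^2+\frac s2\psi'\cdot B^{-1}\psi'.
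\]
For each $(u',\phi')$ and almost every $t$,
\begin{equation}\label{Delta}
\Delta^s(u',\phi')=j^s(u',q')-j^s(u,q^s)+Y[\mathcal H^s(p',\psi')-\mathcal H^s(p,\psi^s)].
\end{equation}
\end{lemma}

Define the effective risk aversion and the cost of a loss $x\ge0$ by
\[
\Gamma=\gamma+(2\alpha-1)\beta_0,\qquad
F(x)=\frac\alpha\beta\big(e^{\beta m(x)}-1\big)+\frac{\hat\alpha}\beta\big(1-e^{-\beta m(x)}\big).
\]

\begin{theorem}[Verification theorem]\label{verification}
For either agent, an admissible triple $(u,\phi^+,\phi^-)$ is an equilibrium if and only if the following conditions hold almost everywhere.
\begin{enumerate}
\item $q^s=e^{s\beta m(\ell)}$ and $\psi^s=sB(p\e_1+\zeta^s)$ for each $s$.
\item $\Gamma p=\xi-\sum_sw_s(\gamma\chi^s+s\beta_0\zeta^s)\cdot\e_1$.
\item $\varpi'-\int F(\ell')\dif\nu\le\varpi-\int F(\ell)\dif\nu$ for each admissible $u'$.
\end{enumerate}
\end{theorem}
\begin{proof}The lemma and the theorem are proved in Appendix \ref{appB}.\end{proof}

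\section{Equilibrium Strategies in the Stackelberg Game}
\subsection{The AAI's strategies for a given premium}
Let a dot denote differentiation in $\tau=T-t$. Consider the Riccati system
\begin{equation}\label{ric}
\begin{split}
\dot A_s&=-\kappa A_s+\xi p^*-\frac\gamma2|\mathbf h_s|^2-\frac s2\,\mathbf a_s\cdot B\mathbf a_s,\\
\dot H_s&=-\kappa H_s+\xi p^*-s\,\mathbf h_s\cdot B\mathbf a_s,\qquad A_s(0)=H_s(0)=0,
\end{split}
\end{equation}
where $\mathbf a_s=p^*\e_1+\sigma A_s\e$, $\mathbf h_s=p^*\e_1+\sigma H_s\e$, and
\begin{equation}\label{pstar}
p^*=\frac1\Gamma\Big[\xi-\sigma\rho_0\sum_sw_s(\gamma H_s+s\beta_0A_s)\Big].
\end{equation}
Let $[0,T^*)$ be its maximal interval of existence. The \emph{lifetime} $T^*\in(0,\infty]$ does not depend on $T$ or on the insurance data.

Since $\alpha\ge\frac12$, the function $F'(x)=(1+\gamma x)(\alpha e^{\beta m(x)}+\hat\alpha e^{-\beta m(x)})$ increases strictly from $1$ to $\infty$. Let $a_0(\eta)$ be the root of $F'(a_0)=1+\eta$.

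\begin{theorem}\label{AAI}
For any admissible $\eta$, the AAI has an equilibrium if and only if $T<T^*$. In that case it is unique up to null sets among admissible triples, and it has the following form.
\begin{enumerate}
\item The retention is $a(t,z)=z\wedge c_t^{-1}a_0(\eta(t))$.
\item The investment is $\pi_I(t)=c_t^{-1}p^*(T-t)$.
\item The distortions are $q^s=e^{s\beta m(c_ta)}$ and $\psi^s(t)=sB\mathbf a_s(T-t)$.
\item With $A=\sum_sw_sA_s$, the equilibrium value $\sum_sw_sJ^s_t$ equals
\[
c_tX(t)+A(T-t)Y(t)+\kappa\delta\int_0^{T-t}A(\tau)\dif\tau+\int_t^T\Big[\varpi-\int F(\ell)\dif\nu\Big]\dif v.
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{appC}.\end{proof}

\begin{remark}\label{compare}
System (5.3) of GLS has a single coefficient $A$ in place of $A_+$ and $A_-$. Their verification proof discards the difference of the two generators applied to $J^--J^+$, because this function does not depend on wealth. It does depend on $Y$, so the term need not vanish. Let $p^{\rm GLS}$ be their counterpart of $p^*$. At $\tau=0$, their $\dot H_s$ equal ours and their $\dot A$ equals $\sum_sw_s\dot A_s$, while
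\[
\sum_ssw_s\dot A_s(0)-(2\alpha-1)\sum_sw_s\dot A_s(0)=-2\alpha\hat\alpha\beta_0\xi^2/\Gamma^2.
\]
Hence
\begin{equation}\label{gap}
p^*(\tau)-p^{\rm GLS}(\tau)=2\alpha\hat\alpha\,\sigma\rho_0\beta_0^2\xi^2\Gamma^{-3}\tau+O(\tau^2).
\end{equation}
By uniqueness, $p^{\rm GLS}$ is not an equilibrium in the sense of Definition \ref{def} when $\alpha<1$ and $\rho_0\ne0$. For $\rho_0=0$ the two strategies agree. For $\alpha=1$ the pessimistic equations agree once a missing factor $\rho_0$ is restored in their equation for $\underline H$.
\end{remark}

\subsection{The AAR's strategies}
The AAR may use $d=a_0(\eta)\ge d_\theta:=a_0(\theta)$ as its decision variable. Define
\[
\Psi(t,d)=\int\big[F'(d)(c_tz-d)^+-F_R\big((c_tz-d)^+\big)\big]\nu(\dif z).
\]
Let $\bar z\le\infty$ be the right endpoint of the support of $\nu$. If $d\ge c_t\bar z$, no cover is bought and $\Psi=0$. We identify all such values with the least admissible one. Thus $d$ ranges over $D_t=\{d\in\mathbb R:d_\theta\le d\le d_\theta\vee c_t\bar z\}$. Let $\mathcal M(t)$ be the set of maximizers of $\Psi(t,\cdot)$ on $D_t$.

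\begin{theorem}\label{AAR}
Under Assumption \ref{tail}, the following statements hold.
\begin{enumerate}
\item Each $\mathcal M(t)$ is nonempty and compact, and $\min\mathcal M(t)$ and $\max\mathcal M(t)$ are bounded Borel functions of $t$.
\item A Stackelberg equilibrium exists if and only if $T<T^*\wedge T^*_R$. In that case the investments are necessarily $\pi_I(t)=c_t^{-1}p^*(T-t)$ and $\pi_R(t)=c_t^{-1}p^*_R(T-t)$. The equilibrium premiums are exactly the admissible $\eta$ with $a_0(\eta(t))\in\mathcal M(t)$ for almost every $t$.
\item If one of $\alpha_R,\beta_r,\gamma_R$ is strictly increased and Assumption \ref{tail} still holds, then every element of the new set $\mathcal M(t)$ is at least as large as every element of the old one.
\item Fix all data except $\gamma_R$. For all but countably many $\gamma_R$ satisfying Assumption \ref{tail}, $\mathcal M(t)$ is a singleton for almost every $t$. For these values, the Stackelberg equilibrium is unique whenever it exists.
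\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{appD}.\end{proof}

\begin{remark}\label{rayleigh}
Take the Rayleigh claims of GLS, $\nu(z,\infty)=\lambda_0e^{-z^2/\lambda^2}$, with $\beta_r\gamma_R<2e^{-2rT}/\lambda^2<\beta\gamma$. Their integrability assumption holds. Yet for $t$ near $0$,
\[
\Psi(t,d)\ge\frac{\lambda_0}2\exp\Big(\frac{\beta\gamma d^2}2-\frac{(d+1)^2}{\lambda^2c_t^2}\Big)-\int F_R(c_tz)\nu(\dif z)\longrightarrow\infty\qquad(d\to\infty).
\]
No optimal premium exists at these times. In particular, the factor $\frac12$ in Assumption \ref{tail} cannot be lowered in part (1).
\end{remark}

\subsection{The lifetime of the Riccati system}
It remains to decide when $T^*=\infty$. The next results apply to either agent.

\begin{theorem}\label{exact}
Let $\rho_0=0$ and
\[
D=\frac{\sigma^2\xi^2}{\Gamma^2}\Big\{\beta_Y\big[(3-4\alpha)\beta_0-\gamma\big]+2\sqrt{\gamma\beta_Y}\,\big|\gamma-2\hat\alpha\beta_0\big|\Big\}.
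\]
If $D\le\kappa^2$, then $T^*=\infty$. Otherwise
\[
T^*=\frac{2\arccos(-\kappa/\sqrt D)}{\sqrt{D-\kappa^2}}.
\]
The equations for $(A_-,H_-)$ have a global solution in both cases.
\end{theorem}
\begin{proof}See Appendix \ref{appE}.\end{proof}

For general $\rho_0$, put $\rho_0^\pm=\max(\pm\rho_0,0)$ and
\[
\Lambda=\frac{\gamma+\beta_0}{\Gamma}\ge1,\qquad
\Theta=\Lambda\,\frac{1+\rho_0^+\Lambda}{1+\rho_0^-\Lambda},\qquad
\bar\vartheta=\max\Big(1,\frac{\beta_Y}{\beta_0}\Big).
\]
Here $\Lambda$ is the ratio of the agent's myopic stock demand to that of a pure maxmin agent.

\begin{theorem}\label{threshold}
There are constants $0<C_1<C_2$, depending only on $\beta_Y/\beta_0$, such that for all $\rho_0\in[-1,1]$ and all values of the other parameters:
\begin{enumerate}
\item $T^*=\infty$ if $\kappa\ge C_2\,\sigma\xi\,\Theta$.
\item $T^*<\infty$ if $\kappa+\sigma\xi\le C_1\,\sigma\xi\,\Theta$.
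\item $T^*=\infty$ if $\kappa\ge6\bar\vartheta\,\sigma\xi\,\Lambda(1+|\rho_0|\Lambda)$. Under this condition, system (5.3) of GLS, as printed, is also solvable for every horizon.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{appF}.\end{proof}

The term $\sigma\xi$ on the left of (2) cannot be dropped, since $D\le0$ is possible in Theorem \ref{exact}. As $\Lambda\to\infty$, the index $\Theta$ behaves like $\rho_0\Lambda^2$, $\Lambda$ or $1/|\rho_0|$ according as $\rho_0$ is positive, zero or negative. In the last case $\Theta<1/|\rho_0|$ for every $\Lambda$. This gives the following consequence.

\begin{corollary}\label{leverage}
Fix the financial market and the ratio $\beta_Y/\beta_0$. If $-\kappa\rho_0\ge C_2\sigma\xi$, then $T^*=\infty$ for all $\alpha$, $\gamma$ and $\beta_0$. If $-(\kappa+\sigma\xi)\rho_0<C_1\sigma\xi$, in particular if $\rho_0\ge0$, then $T^*<\infty$ whenever $\Lambda$ is large enough.
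\end{corollary}

\section{Sensitivity Analysis}
The baseline of GLS is $\xi=1$, $\kappa=3$, $\sigma=\rho_0=\gamma=0.5$, $\alpha=0.8$, $\beta_0=\beta_Y=4$ and $T=10$. In the notation of their Appendix B, their bound on $T$ is $\int_0^\infty(kv^2+dv+q)^{-1}\dif v$, with $k\ge0.5$ and $q\ge0.8$. It is therefore below $2.5$, and does not cover the example.

We show that $T^*=\infty$ for these parameters. Writing $p$ for $p^*$, system \eqref{ric} becomes
\begin{align*}
\dot A_s&=-3A_s+p-\tfrac14p^2-\tfrac18pH_s-\tfrac1{16}H_s^2-s\big(2p^2+pA_s+\tfrac12A_s^2\big),\\
\dot H_s&=-3H_s+p-s\big(4p^2+p(A_s+H_s)+A_sH_s\big),\\
2.9\,p&=1-0.1H_+-0.025H_--0.8A_++0.2A_-.
\end{align*}
On the following box we have $0.32\le p\le0.37$, which gives the stated bounds.
\[
\begin{array}{c|c|c|c}
&\text{interval}&\text{derivative on lower face}&\text{derivative on upper face}\\\hline
A_+&[0,\,0.05]&\ge0.06&\le-0.05\\
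H_+&[-0.1,\,0]&\ge0.12&\le-0.08\\
A_-&[0,\,0.3]&\ge0.40&\le-0.13\\
H_-&[0,\,0.5]&\ge0.70&\le-0.13
\end{array}
\]
The box is invariant and contains the origin, so the solution is global. Moreover, $\Gamma^3\dot p^*(0)=0.3475$, whereas \eqref{gap} gives $\Gamma^3\dot p^{\rm GLS}(0)=-0.9325$. Separating the continuation values thus reverses the sign of the hedging demand near maturity.

Solvability is sensitive to the ambiguity attitude. Keep the baseline but take $\rho_0=0$. For $\alpha=0.6$, Theorem \ref{exact} gives $D\approx2.25<9$ and $T^*=\infty$. For $\alpha=0.5$, it gives $D=14+7\sqrt2$ and $T^*\approx1.16$. The less ambiguity averse agent holds more stock, and the pessimistic evaluation of that position explodes.

\section{Conclusion}
With time-consistent extreme models and the admissible class of Section 2, the game is solvable exactly below the lifetimes of two Riccati systems. These lifetimes are explicit without correlation, and the index $\Theta$ governs their finiteness up to constants. The investments are unique, and the premium is unique outside a countable set of values of $\gamma_R$. The constants in Theorem \ref{threshold} are far apart, and we do not determine an exact critical rate for $\rho_0\ne0$. We make no claim about unbounded strategies or random insurance controls.

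\appendix
\section{Proof of Proposition \ref{degenerate}}\label{appA}
For $L\ge1$, take $q=1$ and $\sqrt Y\psi=(0,-L\mathbf 1_{\{Y>y+1\}})$ on $[t,T]$. All probabilities are conditional on $Y(t)=y$, and the positive constants $c,C$ do not depend on $L$. Under the resulting measure $\QQ_L$, $W$ is still a Brownian motion and $Y$ has drift
\[
\kappa(\delta-Y)+\sigma\rho L\sqrt Y\mathbf 1_{\{Y>y+1\}}\le\kappa\delta+\sigma^2L^2/(4\kappa).
\]
Hence $\E^LY(v)\le CL^2$. The mean of $X(T)$, the penalty and the variance of $\int_t^Tp\sqrt Y\dif W$ are all $O(L^2)$. It suffices to show that $U=\xi\int_t^TpY\dif v$ has variance at least $cL^4$ for large $L$.

The added drift is nonnegative. By the comparison theorem \citep[Theorem VI.1.1]{IW}, $Y$ dominates the undistorted square-root process driven by the same Brownian motion. So $\QQ_L(Y(v)>y+1)\ge\PP(Y(v)>y+1)>0$ for $v>t$. It\^o's formula for $\sqrt Y$, with $4\kappa\delta\ge\sigma^2$, gives
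\[
\E^L\sqrt{Y(v)}\ge\frac{\sigma\rho L}2\int_t^ve^{-\kappa(v-v')/2}\,\PP(Y(v')>y+1)\dif v'.
\]
By Jensen's inequality, $\E^LU\ge cL^2$. The event $\{\max_{[t,T]}Y\le y+1\}$ has positive $\PP$-probability. On it, the density of $\QQ_L$ equals $1$ and $U\le C$. Thus $\Var^LU\ge cL^4$ for large $L$.\qed

\section{Proofs of Lemma \ref{variation} and Theorem \ref{verification}}\label{appB}
\emph{Step 1: the measures.} The noncentral chi-square law of $Y(t)$ gives $\sup_{t\le T}\E e^{\lambda Y(t)}<\infty$ for $\lambda<2\kappa/\sigma^2$. By Jensen's inequality,
\begin{equation}\label{expmom}
\E\exp\Big(\lambda\int_{t_1}^{t_2}Y\dif v\Big)<\infty\qquad\text{if }\lambda(t_2-t_1)<2\kappa/\sigma^2.
\end{equation}
Novikov's condition on the intervals of a fine partition shows that the stochastic exponential of $-\int\sqrt Y\psi\cdot\dif\W$ is a martingale. The Poisson laws with intensities $\nu$ and $q\nu$ are equivalent, because $q>0$ and $(\sqrt q-1)^2\le\iota(q)$. The product of the two densities defines $\QQ^\phi$.

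Under $\QQ^\phi$, the coefficients of $Y$ have linear growth. Therefore
\[
\E^\phi_t\sup_{v\in[t,T]}Y(v)^k\le C_k(1+Y(t))^k\qquad(k\ge1),
\]
and consequently
\begin{equation}\label{growth}
|g^s|\le C(1+Y),\qquad |V^s|\le C(1+Y)^2.
\end{equation}

\emph{Step 2: the backward equations.} We drop the index $s$ from $g,V,\phi,\chi,\zeta$. The martingale representation property is preserved by an equivalent change of measure, so $\W^\phi$ represents all $(\QQ^\phi,\mathbb F^W)$-martingales. Since $Y>0$, we can define $\chi$ by
\[
G_{t,T}-g_t=\int_t^T\sqrt Y(p\e_1+\chi)\cdot\dif\W^\phi.
\]
This is the first equation in \eqref{bsde}. It also gives
\[
V_t=\E^\phi_t\int_t^TY\Big[p(\xi-\psi\cdot\e_1)-\frac\gamma2|p\e_1+\chi|^2+\frac s2\psi\cdot B^{-1}\psi\Big]\dif v.
\]
A second representation yields $\zeta$ and the second equation.

We claim that $\int_0^TY(|\chi|^2+|\zeta|^2)\dif t$ has moments of all orders under every $\QQ^{\phi'}$. Suppose that $\dif U=f\dif t+Z\cdot\dif\W^{\phi'}$ with $|f|\le f_0+C\sqrt Y|Z|$, and let $U_*=\sup|U|$. It\^o's formula for $U^2$ gives, up to any stopping time,
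\[
\frac12\int|Z|^2\dif t\le U_*^2\Big(1+2C^2\!\int Y\dif t\Big)+2U_*\!\int f_0\,\dif t+2\Big|\int UZ\cdot\dif\W^{\phi'}\Big|.
\]
By localization and the Burkholder--Davis--Gundy and Young inequalities, $\int|Z|^2\dif t$ has all moments if $U_*$ and $\int f_0\dif t$ do. Using \eqref{growth}, apply this first to $U=g$ with $f_0=CY$, and then to $U=V$ with $f_0=CY(1+|\chi|^2)$. The claim follows.

\emph{Step 3: the first variation.} Write $\E'=\E_t^{\phi'}$ and $\Var'=\Var_t^{\phi'}$. Let $G'$ be the gain from $p'$ on $[t,t+\epsilon]$. By the law of total variance, the financial part of the perturbed criterion is
\[
V^\epsilon_t=\E'\Big[G'+\frac s2\int_t^{t+\epsilon}Y\psi'\cdot B^{-1}\psi'\dif v+V_{t+\epsilon}\Big]-\frac\gamma2\Var'[G'+g_{t+\epsilon}-g_t].
\]
By \eqref{bsde}, $G'+g_{t+\epsilon}-g_t=M+I$, where
\[
M=\int_t^{t+\epsilon}\sqrt Y(p'\e_1+\chi)\cdot\dif\W^{\phi'},\qquad |I|\le C\int_t^{t+\epsilon}Y(1+|\chi|)\dif v.
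\]
Using the equation for $V$ and the It\^o isometry, we obtain
\begin{gather*}
V^\epsilon_t-V_t=\E'\int_t^{t+\epsilon}Y[\mathcal H^s(p',\psi')-\mathcal H^s(p,\psi)]\dif v+\mathcal R,\\
|\mathcal R|\le\gamma\big(\E'M^2\,\E'I^2\big)^{1/2}+\tfrac\gamma2\E'I^2.
\end{gather*}
By Step 2 and Lebesgue's differentiation theorem, $\E^{\phi'}M^2=O(\epsilon)$ and $\E^{\phi'}I^2=O(\epsilon^2)$ for almost every $t$. Hence $\E^{\phi'}|\mathcal R|=O(\epsilon^{3/2})$. Apply the differentiation theorem for $L^1(\QQ^{\phi'})$-valued functions to the main term, and the scalar theorem to the integral in \eqref{split}. This proves \eqref{Delta} and Lemma \ref{variation}.

\emph{Step 4: the equilibrium conditions.} The functions $s\,j^s(u',\cdot)$ and $s\,\mathcal H^s(p',\cdot)$ are strictly convex. Their minimizers are $q'=e^{s\beta m(\ell')}$ and $\psi'=sB(p'\e_1+\zeta^s)$. The first is admissible by Assumption \ref{tail}. Testing with constant rational $\psi'$ shows that the essential extremum in $\psi'$ equals the pointwise one. Hence (E1) is equivalent to condition (1).

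Given (1), the left side of (E2) is $\mathcal L(u')-\mathcal L(u)$, where
\[
\mathcal L(u')=\varpi'-\int F(\ell')\dif\nu+Y\Big\{\xi p'-\frac12\sum_sw_s\big[\gamma|p'\e_1+\chi^s|^2+s|B^{1/2}(p'\e_1+\zeta^s)|^2\big]\Big\}.
\]
The insurance control and $p'$ can be varied separately. The expression in braces is quadratic in $p'$, with second derivative $-\Gamma<0$. Testing with constant rational $p'$ shows that (E2) implies (2) and (3), and the converse is immediate.\qed

\section{Proof of Theorem \ref{AAI}}\label{appC}
\emph{Retention.} Condition (3) of Theorem \ref{verification} says that $\ell$ maximizes $(1+\eta)\ell-F(\ell)$ on $[0,c_tz]$ almost everywhere. Strict concavity gives $\ell=c_tz\wedge a_0(\eta)$, and this determines $q^s$. The rest of the proof concerns only $p$ and $\psi^s$, and applies to either agent.

\emph{Existence.} For $T-t<T^*$, put
\[
V^{s*}_t=A_s(T-t)Y(t)+\kappa\delta\int_0^{T-t}A_s\,\dif\tau,\qquad
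g^{s*}_t=H_s(T-t)Y(t)+\kappa\delta\int_0^{T-t}H_s\,\dif\tau.
\]
By It\^o's formula and \eqref{ric}, these processes solve \eqref{bsde} with $p^*$, $\psi^{s*}=sB\mathbf a_s$, $\zeta^{s*}=\sigma A_s\e$ and $\chi^{s*}=\sigma H_s\e$. If $T<T^*$, all these coefficients are bounded on $[0,T]$. The stochastic integrals with respect to $\W^{\phi^{s*}}$ are then martingales under $\QQ^{\phi^{s*}}$. Taking conditional expectations identifies first $g^{s*}$ and then $V^{s*}$ with the processes in \eqref{split}. Theorem \ref{verification} gives the equilibrium, and \eqref{split} gives its value.

\emph{Uniqueness.} Deriving uniqueness from a necessary condition follows the plan of \citet{HJZ17}. We combine it with a Lyapunov function, a device used for quadratic backward systems by \citet{XZ18}.

Take any equilibrium, without assuming $T<T^*$. Fix $t_0\ge0$ with $T-t_0<T^*$. On $[t_0,T]$, let a bar denote the difference between a process of this equilibrium and its starred version. Put $n^2=\sum_s(|\bar\zeta^s|^2+|\bar\chi^s|^2)$.

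By Theorem \ref{verification}, $\zeta^s$ is bounded and $|\bar p|+|\bar\psi^s|\le Cn$. The processes $p$, $\psi^s$ and all starred coefficients are also bounded. By \eqref{bsde}, the drift of $\bar g^s$ is therefore at most $CYn$ in absolute value, and that of $\bar V^s$ is at most $Y(Cn+\frac\gamma2|\bar\chi^s|^2)$.

Let $f(v)=\sqrt{1+v^2}-1$ and
\[
L=\sum_s\big[f(\bar V^s)+\gamma(\bar g^s)^2\big].
\]
We have $|f'|\le\min(1,\sqrt{2f})$ and $f''=(1+f)^{-3}\ge1-3f$. Since $\bar\zeta^s$ is bounded, $f''(\bar V^s)|\bar\zeta^s|^2\ge|\bar\zeta^s|^2-CL$. By It\^o's formula, the drift of $L$ is at least
\[
Y\Big[\sum_s\Big(\frac12|\bar\zeta^s|^2+\frac\gamma2|\bar\chi^s|^2\Big)-CL-Cn\sqrt L\Big]\ge-\lambda YL
\]
for a constant $\lambda>0$.

Suppose that $L_{t_2}=0$, and choose $t_1\in[t_0,t_2)$ with $\lambda(t_2-t_1)<\kappa/\sigma^2$. Then $L_t\exp(\lambda\int_{t_1}^tY\dif v)$ is a nonnegative local submartingale on $[t_1,t_2]$. Its supremum is integrable by \eqref{expmom}, \eqref{growth} and the Cauchy--Schwarz inequality. Its terminal value is zero, so it vanishes. Starting from $L_T=0$, finitely many such steps give $L=0$ on $[t_0,T]$. Quadratic variations then give $n=0$, so $p=p^*$ and $\psi^s=\psi^{s*}$ almost everywhere on $[t_0,T]$. If $T<T^*$, take $t_0=0$.

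\emph{Nonexistence.} Suppose that an equilibrium exists and $T\ge T^*$. By the preceding argument, $p^*$ and $\mathbf a_s$ are bounded on $[0,T^*)$. Hence so is $A_s$. The equation for $H_s$ is then linear with bounded coefficients, so $H_s$ is bounded too. This contradicts the maximality of $T^*$.\qed

\section{Proof of Theorem \ref{AAR}}\label{appD}
(1) By Assumption \ref{tail} and dominated convergence, $\Psi$ is continuous. So $\mathcal M$ has a closed graph. If $\bar z<\infty$, its values are nonempty and uniformly bounded.

Let $\bar z=\infty$. Convexity gives $F'(d)(x-d)\le F(x)$, and hence
\begin{equation}\label{upper}
\sup_t\Psi(t,d)\le\int_{\{e^{rT}z>d\}}F(e^{rT}z)\nu(\dif z)\longrightarrow0\qquad(d\to\infty).
\end{equation}
We next show that $\Psi(t,\cdot)$ takes a positive value. Put $\Sigma(x)=\nu\{z:c_tz>x\}$ and $k=k_\nu e^{-2rT}>\beta_r\gamma_R/2$. The function $\Sigma(x)e^{kx^2}$ is positive and bounded on $[1,\infty)$. Choose $x_n\ge n$ where it is at least half its supremum over $[n,\infty)$. Then $\Sigma(x_n+v)\le2\Sigma(x_n)e^{-kv^2}$ for $v\ge0$. For large $n$,
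\begin{align*}
\Psi(t,x_n-1)&=\int_0^\infty[F'(x_n-1)-F_R'(v)]\,\Sigma(x_n-1+v)\dif v\\
&\ge\Sigma(x_n)\Big[F'(x_n-1)-F_R'(1)-2\int_0^\infty F_R'(1+v)e^{-kv^2}\dif v\Big]>0.
\end{align*}
Thus $\sup_d\Psi(t,d)$ is positive. It is lower semicontinuous in $t$, so it has a positive lower bound on $[0,T]$. By \eqref{upper}, maximizers exist and are uniformly bounded.

In both cases the graph of $\mathcal M$ is compact. Its lower and upper boundaries are therefore semicontinuous, and so Borel.

(2) If $T\ge T^*$, the AAI has no equilibrium for any premium. Otherwise, insert its response from Theorem \ref{AAI}. Condition (3) of Theorem \ref{verification} for the AAR becomes
\[
\Psi(t,a_0(\eta'(t)))\le\Psi(t,a_0(\eta(t)))\quad\text{a.e., for every admissible }\eta'.
\]
The premium $\eta'=F'(\min\mathcal M)-1$ is admissible by (1). So this condition is equivalent to $a_0(\eta(t))\in\mathcal M(t)$ almost everywhere, and it can be met. By Appendix \ref{appC}, the remaining conditions can be met exactly when $T<T^*_R$, and they determine $\pi_R$ and the distortions.

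(3) We use the increasing-differences argument of \citet{Top78}. Let $\tilde F_R$ and $\tilde\Psi$ correspond to the larger parameter. Since $\alpha_R\ge\frac12$, we have $\tilde F_R'>F_R'$ on $(0,\infty)$. Therefore
\[
(\Psi-\tilde\Psi)(t,d)=\int(\tilde F_R-F_R)\big((c_tz-d)^+\big)\nu(\dif z)
\]
is strictly decreasing on $D_t$. If $d$ maximizes $\Psi$ and $\tilde d$ maximizes $\tilde\Psi$, adding the two optimality inequalities gives $(\Psi-\tilde\Psi)(t,d)\ge(\Psi-\tilde\Psi)(t,\tilde d)$. Hence $d\le\tilde d$.

(4) By (3), the open intervals $\big(\int_0^T\min\mathcal M\,\dif t,\int_0^T\max\mathcal M\,\dif t\big)$ belonging to different values of $\gamma_R$ are disjoint. Only countably many of them are nonempty.\qed

\section{Proof of Theorem \ref{exact}}\label{appE}
For $\rho_0=0$ we have $p^*=\xi/\Gamma$, and the two pairs of equations separate:
\begin{align*}
\dot A_s&=-\kappa A_s+\frac{\xi^2}{2\Gamma^2}(2\Gamma-\gamma-s\beta_0)-\frac{\sigma^2}2(\gamma H_s^2+s\beta_YA_s^2),\\
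\dot H_s&=-\kappa H_s+\frac{\xi^2}{\Gamma^2}(\Gamma-s\beta_0)-s\beta_Y\sigma^2A_sH_s.
\end{align*}
For each root $\omega$ of $\omega^2=s\gamma\beta_Y$, put $Z=-\sigma^2(s\beta_YA_s+\omega H_s)$. Then
\begin{equation}\label{Z}
\dot Z=\tfrac12Z^2-\kappa Z+\tfrac12D_\omega,\qquad Z(0)=0,
\end{equation}
where
\[
D_\omega=-\frac{\sigma^2\xi^2}{\Gamma^2}\big[s\beta_Y(2\Gamma-\gamma-s\beta_0)+2\omega(\Gamma-s\beta_0)\big].
\]
The two functions $Z$ determine $(A_s,H_s)$.

For $s=+$, both values $D_\omega$ are real and the larger is $D$. Equation \eqref{Z} is then the scalar equation familiar from moment explosions in Heston's model \citep{AP07}. If $D_\omega\le\kappa^2$, the solution stays between $0$ and $\kappa-\sqrt{\kappa^2-D_\omega}$. Otherwise it explodes at time
\[
\int_0^\infty\frac{2\,\dif Z}{Z^2-2\kappa Z+D_\omega}=\frac{2\arccos(-\kappa/\sqrt{D_\omega})}{\sqrt{D_\omega-\kappa^2}},
\]
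which decreases in $D_\omega$.

For $s=-$, the number $D_\omega$ is not real, because $\Gamma+\beta_0>0$. We have $Z=-2\dot y/y$, where $\ddot y+\kappa\dot y+\frac14D_\omega y=0$, $y(0)=1$ and $\dot y(0)=0$. If $y(\tau)=0$, multiplication by $e^{\kappa v}\overline{y(v)}$ and integration by parts give
\[
\frac{D_\omega}4\int_0^\tau e^{\kappa v}|y|^2\dif v=\int_0^\tau e^{\kappa v}|\dot y|^2\dif v.
\]
This would make $D_\omega$ real. So $y$ has no zero, and $Z$ is global.\qed

\section{Proof of Theorem \ref{threshold}}\label{appF}
Put $K=\kappa/(\sigma\xi)$, $\varrho=|\rho_0|$, $b=\beta_0/(\gamma+\beta_0)$, $\hat b=1-b$ and $\vartheta=\rho_0^2+\rho^2\beta_Y/\beta_0$. Note that $\hat b\le1/\Lambda$ and $\vartheta\le\bar\vartheta$. Set
\[
(x,n_s,k_s)=\frac{\gamma+\beta_0}\xi\,(p^*,-s\sigma A_s,-s\sigma H_s).
\]
We use $\sigma\xi\tau$ as the time variable and denote its derivative by a prime. System \eqref{ric} becomes
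\begin{equation}\label{norm}
\begin{split}
n_s'&=-Kn_s-sx+\frac b2(x^2-2s\rho_0xn_s+\vartheta n_s^2)+\frac{s\hat b}2(x^2-2s\rho_0xk_s+k_s^2),\\
k_s'&=-Kk_s-sx+b\big(x^2-s\rho_0x(n_s+k_s)+\vartheta n_sk_s\big),\\
x&=\Lambda(1+\rho_0S),\qquad S=\sum_sw_s(bn_s+s\hat bk_s).
\end{split}
\end{equation}
Let $R=\max_s\max(|n_s|,|k_s|)$ and $R_0=\Lambda/(1+\varrho\Lambda)$. Then $|S|\le R$, and
\begin{equation}\label{rem}
\max\Big(\Big|n_s'+Kn_s-\frac{b+s\hat b}2x^2\Big|,\ \big|k_s'+Kk_s-bx^2\big|\Big)\le|x|(1+2\varrho R)+\bar\vartheta R^2.
\end{equation}

\emph{Proof of (3).} Every coordinate $v\in\{n_s,k_s\}$ satisfies
\begin{equation}\label{crude}
|v'+Kv|\le|x|+\bar\vartheta(|x|+R)^2,\qquad |x|\le\Lambda(1+\varrho R).
\end{equation}
If $R=R_0$, then $|x|+R\le2\Lambda$. Hence $|v'+Kv|<6\bar\vartheta\Lambda^2\le KR_0$. The vector field points strictly inward on the boundary of the cube $\{R\le R_0\}$, so the solution is global.

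In system (5.3) of GLS, use the same time variable and multiply $A,\underline H,\overline H$ by $\sigma(\gamma+\beta_0)/\xi$. Let $R$ be the largest of their absolute values and $x=(\gamma+\beta_0)p^{\rm GLS}/\xi$. Both inequalities in \eqref{crude} hold term by term, so the same cube is invariant.

\emph{Proof of (1).} Take $C_2=5\cdot10^4\,\bar\vartheta$. If $\rho_0\Lambda\ge-2$, then $\Lambda(1+\varrho\Lambda)\le9\Theta$ and (3) applies. Suppose therefore that $\rho_0\Lambda<-2$. Then $b>\frac12$ and $\varrho\Theta>\frac23$, so $K\varrho\ge3\cdot10^4\,\bar\vartheta$.

The initial position $x(0)=\Lambda$ can be arbitrarily large. We control its discounted energy,
\[
E(t)=\int_0^te^{-K(t-v)}x(v)^2\dif v.
\]
We claim that
\begin{equation}\label{boot}
x>0,\qquad E<17/\varrho,\qquad R<18/\varrho
\end{equation}
throughout the interval of existence. These inequalities hold at time $0$. Let $t_1$ be the first time at which one fails.

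By the Cauchy--Schwarz inequality, $\int_0^te^{-K(t-v)}|x|\dif v\le\sqrt{E(t)/K}$. On $[0,t_1]$, integration of \eqref{rem} therefore gives
\[
\max\Big(\Big|n_s-\frac{b+s\hat b}2E\Big|,\ |k_s-bE|\Big)\le37\sqrt{\frac{17}{K\varrho}}+\frac{324\,\bar\vartheta}{K\varrho^2}\le\frac1\varrho.
\]
It follows that $R\le E+1/\varrho$ and
\[
S\ge\frac{b^2+3(2\alpha-1)b\hat b}2E-\frac1\varrho\ge\frac E8-\frac1\varrho.
\]
On the other hand, $x\ge0$ means $S\le1/\varrho$. Hence $E\le16/\varrho$ and $R\le17/\varrho$ on $[0,t_1]$, so we must have $x(t_1)=0$. At that time $S=1/\varrho$, and \eqref{rem} gives
\[
S'\le-KS+\bar\vartheta R^2\le(324\,\bar\vartheta-K\varrho)/\varrho^2<0.
\]
Thus $x'(t_1)=-\Lambda\varrho S'(t_1)>0$, which is impossible at a first zero. So \eqref{boot} persists, and $T^*=\infty$.

\emph{Proof of (2).} Let $L=100\,\bar\vartheta$ and assume $K+1\le C_1\Theta$. Each smallness requirement on $C_1$ below depends only on $\beta_Y/\beta_0$. Since $\Theta\le2\Lambda^2$, we may assume $\Lambda\ge2L$, and hence $\hat b\le0.01$.

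Consider the inequalities
\begin{equation}\label{regime}
x\ge L(1+R),\qquad x^2\ge LKR,
\end{equation}
which hold strictly at time $0$. Under \eqref{regime}, the sum of $KR$ and the right side of \eqref{rem} is at most $0.04x^2$. All of $n_s',k_s'$ then lie in $[0.45x^2,1.04x^2]$. As long as \eqref{regime} has held since time $0$, it follows that
\begin{equation}\label{cone}
S'\ge0.4x^2,\qquad \min(n_+,S)\ge0.4\int_0^tx^2\dif v\ge R/3.
\end{equation}

\emph{Case 1: $\rho_0\Lambda\ge6L$.} Here $\Theta\le2\rho_0\Lambda^2$. Take $C_1\le1/(3L)$. Under \eqref{cone},
\[
x\ge\Lambda+\tfrac13\rho_0\Lambda R\ge2L(1+R),\qquad x^2>\tfrac23\rho_0\Lambda^2R\ge\tfrac13\Theta R\ge LKR.
\]
By continuity, \eqref{regime} holds on the whole interval of existence. Then $x'\ge0.4\rho_0\Lambda x^2$ with $x(0)>0$, so this interval is finite.

\emph{Case 2: $\rho_0\Lambda<6L$.} Here $\Theta\le(1+6L)^2R_0$. Thus $K+1\le\varepsilon R_0$, where $\varepsilon=(1+6L)^2C_1$, and $\varrho\le1/R_0\le\varepsilon$. Take $\varepsilon\le1/(4L)$. While $R\le R_0/(8L)$, we have
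\[
x\ge\frac\Lambda2\ge\frac{R_0}2,\qquad L(1+R)\le L\varepsilon R_0+\frac{R_0}8\le\frac{R_0}2,\qquad LKR\le\frac{\varepsilon R_0^2}8.
\]
So \eqref{regime} holds, and \eqref{cone} gives $S'\ge R_0^2/10$. Therefore $R$ reaches $R_0/(8L)$ in finite time. At that time,
\begin{equation}\label{large}
n_+\ge\frac{R_0}{24L}\ge\frac{K+1}{24L\varepsilon}.
\end{equation}

It remains to show that no later change in $x$ can prevent explosion. The last term in the equation for $n_+$ in \eqref{norm} is nonnegative. Completing the square in $x-\rho_0n_+$ gives, for every $x$,
\[
n_+'\ge-(K+\rho_0)n_+-\frac1{2b}+\frac{b\rho^2\beta_Y}{2\beta_0}n_+^2.
\]
Since $b\ge\frac12$ and $\rho^2\ge\frac12$, this implies
\[
n_+'\ge\frac{\beta_Y}{16\beta_0}n_+^2\qquad\text{whenever}\quad n_+\ge(K+1)\max\Big(1,\frac{32\beta_0}{\beta_Y}\Big).
\]
For small $C_1$, \eqref{large} places $n_+$ in this region, where it then remains. Hence $T^*<\infty$.\qed

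\end{document}
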